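# Nonparametric Causal Effect Identification for Many Treatments from One Proxy or One Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear non-Gaussian models with latent variables, one proxy can stand in for many confounders, and one instrument can serve many treatments. We show that neither phenomenon requires a linear causal effect. Suppose that each of $k$ treatments contains independent bounded noise with an unknown density, and that the outcome is an arbitrary continuous function of the treatments plus a confounded error. Under a convexity condition on the support of the latent terms, we prove that one scalar proxy identifies this function on the whole support of the treatments. This holds for every $k$ and any number of confounders, which may be dependent. We prove the same for one scalar instrument, even if it affects only one treatment. No completeness assumption or knowledge of the proxy mechanism is needed. We give a consistent estimator in the proxy model. For one treatment with a known, regular noise density, a rank condition yields the convergence rate of regression without confounding.

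## 1. Introduction

When a treatment and an outcome have unobserved common causes, the observational distribution does not in general determine the effect of an intervention. Proxies of the confounders and instrumental variables are the two standard remedies. In their classical linear forms, both come with a counting rule: the number of proxies must grow with the number of confounders, and the number of instruments with the number of treatments.

The latent variable linear non-Gaussian acyclic model, or lvLiNGAM (Shimizu et al., 2006; Hoyer et al., 2008), escapes these rules. Tramontano et al. (2025) proved that one proxy generically suffices for any number of independent confounders, and that one instrument suffices for several treatments. Their method produces finitely many candidate effects as roots of polynomials in the cumulants (Schkoda et al., 2024). The auxiliary variable then selects one candidate.

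This leaves open whether a single auxiliary variable suffices only because there is so little left for it to decide. If the effect is an unknown function of $k$ treatments, the ambiguity is infinite-dimensional. Nonparametric theory handles such ambiguity through completeness assumptions (Newey & Powell, 2003; Miao et al., 2018), whose usual sufficient conditions bring the counting rules back. For example, the recent single-proxy theorem of Vollmer et al. (2026) uses a proxy of at least the dimension of the confounder, generated by a known mechanism.

We show that independent bounded noise in the treatments removes both counting rules in the nonparametric problem too.

### 1.1 Contribution

Our main results concern the interventional mean $g(t)=\mathbb E[Y\mid \mathrm{do}(\mathbf T=t)]$ under additive confounding. The function $g$ is only assumed continuous.

1. **Proxy variable (Section 3.1).** One scalar proxy identifies $g$ for any number of treatments and confounders. All distributions are unknown. In the proxy graphs of Tramontano et al. (2025), with noises that have positive densities on bounded intervals, the only condition on the coefficients is that every confounder affects the proxy.
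2. **Underspecified instrumental variable (Section 3.2).** One scalar instrument identifies $g$ for any number of treatments. It is enough that the instrument moves one treatment that is exposed to all the confounders.
3. **Estimation (Section 4).** We construct a consistent estimator of $g$ in the proxy model. For one treatment with a known noise density, we give conditions under which $s$-Hölder functions, $s\le1$, are estimated at the rate $n^{-s/(2s+1)}$. No smoothness of the confounding is required.

The proofs use the complex zeros of the moment generating function of the noise in place of cumulants. Each zero yields a function of the treatment that is a valid instrument. The main step is a unique continuation theorem, which shows that these instruments, multiplied by functions of the proxy, determine $g$.

## 2. Problem Definition

### 2.1 Notation

For $t\in\mathbb R^k$, we write $t^j$ for its $j$-th coordinate and $t^{-j}$ for the others. A *$j$-line* is a line parallel to the basis vector $e_j$, parametrized by $t^j$. For an integrable function $f$ on $\mathbb R$ with compact support, let
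$$\mathcal Lf(z)=\int e^{zx}f(x)\,dx,\qquad z\in\mathbb C,$$
and let $\operatorname{hull}f$ be the smallest closed interval outside which $f$ vanishes almost everywhere. Sample averages are denoted by $\mathbb P_n$.

### 2.2 Model

We observe a scalar proxy $Z$, treatments $\mathbf T\in\mathbb R^k$, and an outcome $Y$, with
$$Z=W+N_Z,\qquad \mathbf T=\mathbf V+\mathbf N,\qquad Y=g(\mathbf T)+U. \tag{1}$$
The unobserved variables $W$, $\mathbf V$ and $U$ collect the contributions of the confounders. Let $\Omega$ be the support of $\mathbf T$. We assume the following.

**(A1)** The variables $N^1,\dots,N^k$, $N_Z$ and the vector $(\mathbf V,W)$ are independent. Each $N^j$ has a density $p_j$ that is positive on a bounded interval $(0,b_j)$ and zero elsewhere. The law of $N_Z$ is arbitrary, and $N_Z=0$ is allowed.

**(A2)** The support $K$ of $(\mathbf V,W)$ is compact and convex. The last coordinate attains its maximum, or its minimum, at only one point of $K$.

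**(A3)** The function $g$ is continuous on $\Omega$, $\mathbb EU=0$, and $\mathbb E[U\mid \mathbf V,W,Z,\mathbf N]=\mathbb E[U\mid \mathbf V,W,Z]$.

The location of $\mathbf N$ is a normalization. Assumption (A3) covers errors $U=u(\mathbf L,Z)+\sigma(\mathbf T,\mathbf L)N_Y$, where $\mathbf L$ is the vector of confounders and $N_Y$ is centered independent noise. Then $g$ is the interventional mean. In particular, the proxy may affect the outcome directly.

**Example 2.1 (Linear confounding).** Let $\mathbf L\in\mathbb R^l$ have any law with compact convex support. Put $W=\lambda^\top\mathbf L$ and $\mathbf V=\mathbf C\mathbf L$ for any matrix $\mathbf C$. Then (A2) holds in each of the following cases:

- for Lebesgue almost every $\lambda$, because support functions are differentiable almost everywhere;
- for every $\lambda\ne0$, if the support of $\mathbf L$ is strictly convex;
- for every $\lambda$ without zero entries, if the support of $\mathbf L$ is a box, as it is for independent confounders.

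If the support of $N_Z$ is a compact interval, we may append $N_Z$ to $\mathbf L$ and take $W=Z$. This allows linear edges from the proxy to the treatments. Both proxy graphs of Tramontano et al. (2025) are therefore covered for noises such as the Beta laws in their experiments. Unbounded treatment noise is not covered.

Since (A2) concerns only a support, $\mathbf V$ and $W$ may also be nonlinear in $\mathbf L$.

### 2.3 Identifiability

We call $g$ *identifiable* under a set of assumptions if any two models that satisfy them and have the same observational distribution have the same $g$ on $\Omega$. The two models may differ in every other respect, including the number of confounders. No exceptional set of parameters is removed.

## 3. Main Results

Section 3.1 treats the proxy model, and Section 3.2 reduces the instrumental variable model to it. We first state two classical results that the proofs use.

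**Theorem 3.1 (Titchmarsh, 1926).** *Let $f,f'$ be nonzero integrable functions on $\mathbb R$ with compact support.*

1. *The number of zeros of $\mathcal Lf$ in $|z|\le R$, counted with multiplicity, is asymptotic to $|\operatorname{hull}f|\,R/\pi$.*
2. *$\operatorname{hull}(f*f')=\operatorname{hull}f+\operatorname{hull}f'$.*

**Theorem 3.2 (Krein; see Rosenblum & Rovnyak, 1994, Ch. 6).** *Let $E\not\equiv0$ be an entire function that is a quotient of bounded holomorphic functions in each of the half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$. Then $E$ has exponential type $\max_\pm\limsup_{x\to\infty}x^{-1}\log|E(\pm x)|$.*

We also use the fact that an entire function of exponential type zero that is bounded on a line is constant (Boas, 1954, Ch. 6).

Let $M_j=\mathcal Lp_j$ be the moment generating function of $N^j$. We call an integrable, compactly supported $f$ *$j$-divisible* if $\mathcal Lf/M_j$ is entire. By Theorem 3.1(1),
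$$\text{a $j$-divisible function supported in an interval of length less than $b_j$ is zero.} \tag{2}$$

### 3.1 Proxy Variable

**Theorem 3.3.** *For every $k$, the function $g$ in model (1) is identifiable under (A1)–(A3).*

We prepare the proof with two lemmas. After changing the sign of $Z$ if necessary, assume that (A2) holds for the maximum, which is attained at $(v^*,w^*)$. Put $D=w^*-W\geq0$ and $Q=\prod_j[0,b_j]$. For $r\ge0$, define
$$S_r=\{v:(v,w)\in K\text{ for some }w\ge w^*-r\},\qquad \Omega_r=S_r+Q.$$
The convex sets $\Omega_r$ grow from the box $\Omega_0=v^*+Q$ to $\Omega$. Let $p=\prod_jp_j$ be the density of $\mathbf N$. For $r>0$, the density of $\mathbf T$ on the event $\{D<r\}$ is
$$q_r(t)=\mathbb E\big[p(t-\mathbf V)\mathbf 1\{D<r\}\big].$$

Let $\Phi_j$ be the random function $u\mapsto\exp\big(i\langle u,(\mathbf T^{-j},Z)\rangle\big)$, viewed as an element of $\mathcal H=L^2([-1,1]^k)$. Our instruments are
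$$\Psi_{j,m,\zeta}=(T^j)^m\,e^{\zeta T^j}\,\Phi_j .$$
We call $(j,m,\zeta)$ *admissible* if $\zeta$ is a zero of $M_j$ of order greater than $m$. The first lemma shows that admissible instruments are valid and can be recognized from the data.

**Lemma 3.4.** *Assume (A1) and (A2).*

1. *If $(j,m,\zeta)$ is admissible, $\xi$ is integrable, and $N^j$ is independent of $(\xi,V^j,\mathbf T^{-j},Z)$, then $\mathbb E[\xi\,\Psi_{j,m,\zeta}]=0$.*
2. *The triple $(j,m,\zeta)$ is admissible if and only if $\mathbb E\,\Psi_{j,m',\zeta}=0$ for all $m'\le m$.*

*Proof.* Integrating $(T^j)^me^{\zeta T^j}$ over $N^j$ gives the $m$-th derivative of $e^{zV^j}M_j(z)$ at $\zeta$, which is zero. This proves (1) and the "only if" part of (2).

For the converse, the hypothesis implies that for every $|\tau|\le1$ the function
$$z\mapsto\mathbb E\,e^{zT^j+i\tau Z}=M_j(z)\cdot\mathbb E\,e^{i\tau N_Z}\cdot\mathbb E\,e^{zV^j+i\tau W}$$
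vanishes at $\zeta$ to order greater than $m$. The second factor is nonzero for small $\tau$. At $z=\zeta$, the third factor is entire in $\tau$. If it vanished identically, we would have $\mathbb E[e^{\zeta V^j}\mid D<r]=0$ for all $r>0$. But this expectation tends to $e^{\zeta v^{*j}}\neq0$ as $r\to0$, because $S_r$ shrinks to $\{v^*\}$. Hence both factors are nonzero for some small $\tau$, and the zero belongs to $M_j$. ∎

The second lemma is the core of the paper.

**Lemma 3.5 (Unique continuation).** *Assume (A1) and (A2). Let $h$ be continuous on $\operatorname{int}\Omega$ and bounded on $\operatorname{int}\Omega_r$ for some $r>0$. Suppose that, for every $r>0$ and every $j$, the function $hq_r$ is integrable and its restriction to almost every $j$-line is $j$-divisible. Then $h$ is constant.*

The proof is in Appendix A. It first shows that $h$ is constant on the box $\Omega_0$. When the confounding is much larger than the noise, this box is a small part of $\Omega$. The proof then carries the conclusion across the sets $\Omega_r$ by comparing two values of $r$ through Titchmarsh's theorem.

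*Proof of Theorem 3.3.* Take two models with the same observational distribution and causal functions $g$ and $g'$. Put $h=g'-g$. By Lemma 3.4(2), the models have the same admissible triples. Fix one, and write $\Psi$ for its instrument. By (A3) and Lemma 3.4(1), with $\xi=\mathbb E[U\mid\mathbf V,W,Z]$,
$$\mathbb E\big[(Y-g(\mathbf T))\Psi\big]=0. \tag{3}$$
The same holds for $g'$, so $\mathbb E[h(\mathbf T)\Psi]=0$.

Now work in the first model. Dividing by the characteristic function of $N_Z$ gives
$$\mathbb E\Big[h(\mathbf T)(T^j)^me^{\zeta T^j}e^{i\langle u,(\mathbf T^{-j},W)\rangle}\Big]=0$$
for $u$ near zero. Since $(\mathbf T^{-j},W)$ is bounded, the left side is entire in $u$ and vanishes identically. Thus $h(\mathbf T)(T^j)^me^{\zeta T^j}$ has conditional mean zero given $(\mathbf T^{-j},W)$. Multiplying by $\mathbf 1\{D<r\}$, we obtain
$$\int h(t)q_r(t)\,(t^j)^me^{\zeta t^j}\,dt^j=0\quad\text{for almost every }t^{-j}.$$
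There are countably many admissible triples, so $hq_r$ is $j$-divisible on almost every $j$-line. By Lemma 3.5, $h$ is constant. The constant is zero because $\mathbb Eg(\mathbf T)=\mathbb EY=\mathbb Eg'(\mathbf T)$. ∎

We record what the second paragraph proves, using only (A1) and (A2):
$$h\in C(\Omega),\quad \mathbb E[h(\mathbf T)\Psi]=0\text{ for all admissible }\Psi\quad\Longrightarrow\quad h\text{ is constant}. \tag{4}$$

**Example 3.6 (An incomplete proxy).** Let $L_1,L_2,N$ be independent and uniform on $(0,1)$. Put $V=c(L_1-L_2)$ with $c\neq0$, and $W=L_1+L_2$. By symmetry, every odd function of $V$ has conditional mean zero given $Z$. So the proxy is uncorrelated with the treatment and is not complete for $V$. Theorem 3.3 nevertheless applies, however large $c$ is. The zeros of $M_1$ are $2\pi i\nu$ for integers $\nu\neq0$, and $g$ is the only continuous function with $\mathbb Eg(T)=\mathbb EY$ and
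$$\mathbb E\big[(Y-g(T))e^{2\pi i\nu T}\mid Z\big]=0\qquad\text{for all }\nu\ne0 .$$

**Remark 3.7 (Edges among treatments).** Linear edges among the treatments lead to $\mathbf T=\mathbf V+\mathbf B\mathbf N$ with an unknown invertible matrix $\mathbf B$. Theorem 3.3 remains true. The proof of Lemma 3.4(2), applied to $a^\top\mathbf T$, recovers the zeros of the moment generating function of $a^\top\mathbf B\mathbf N$. By Theorem 3.1(1), these determine $\sum_jb_j|a^\top\mathbf Be_j|$ for every $a$. This function of $a$ fails to be differentiable exactly on the hyperplanes orthogonal to the columns of $\mathbf B$. The columns are thus identified up to order and scale, and the theorem applies to $\mathbf B^{-1}\mathbf T$.

The next result shows that three of the ingredients cannot be omitted.

**Proposition 3.8.** *Identifiability fails if (a) $Z$ is not observed, (b) uniqueness of the extreme point is dropped from (A2), or (c) the treatment noise is allowed to be integer valued.*

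*Proof.* (a) Let $p$ be continuous. Let $0\le u\le1/2$ be a nonzero continuous function supported in the interior of the support of $\mathbf V$. Let $Y$ be binary, with success probability $1/2+u(\mathbf V)$ in one model and $1/2+\mathbb E[u(\mathbf V)\mid\mathbf T]$ in the other. The laws of $(\mathbf T,Y)$ agree. The causal function is constant in the first model. In the second it is continuous, equals $1/2$ near the boundary of $\Omega$, and exceeds $1/2$ somewhere.

(b) Let $T=V+L+N$ and $Y=L$, where $L$ is an independent uniform confounder that does not affect $Z$. Here $g$ is constant. Exchanging the roles of $L$ and $N$ gives $Y=T-(V+N)$, where $g$ has slope one. This is the known ambiguity of lvLiNGAM (Salehkaleybar et al., 2020).

(c) If $N$ is integer valued and $h$ has period one, then $h(T)=h(V)$ can be moved from $g$ to $U$. ∎

### 3.2 Underspecified Instrumental Variable

We now observe a scalar instrument $I$ in place of the proxy:
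$$\mathbf T=\alpha I+\mathbf H+\mathbf N,\qquad Y=g(\mathbf T)+U. \tag{5}$$

**(B1)** The variables $I,N^1,\dots,N^k$ and the vector $\mathbf H$ are independent. The $N^j$ have densities as in (A1). The support of $I$ is a compact interval of positive length, and $\alpha^k\ne0$.

**(B2)** The support of $\mathbf H$ is compact and convex. The $k$-th coordinate attains its maximum, or its minimum, at only one of its points.

**(B3)** The function $g$ is continuous on $\Omega$, $\mathbb EU=0$, and $\mathbb E[U\mid I,\mathbf H,\mathbf N]=\mathbb E[U\mid\mathbf H]$.

If $\mathbf H=\mathbf C\mathbf L$ as in Example 2.1, then (B2) holds for almost every $\mathbf C$. For independent confounders, it holds whenever each of them affects $T^k$. It excludes graphs in which every treatment has a confounder of its own, which Tramontano et al. (2025) handle for linear $g$. The coefficients $\alpha^1,\dots,\alpha^{k-1}$ are unrestricted and may all be zero.

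**Theorem 3.9.** *For every $k$, the function $g$ in model (5) is identifiable under (B1)–(B3).*

*Proof.* The vector $\alpha$ is the slope of $\mathbb E[\mathbf T\mid I]$, so $\eta=\mathbf T-\alpha I$ is a known function of the observed variables. Take two models with the same observational distribution, and put $h=g'-g$.

By (B1) and (B3), $\mathbb E[Y\mid I,\eta]=g(\mathbf T)+\mathbb E[U\mid\eta]$, and likewise in the second model. Hence $h(\eta+\alpha I)$ is almost surely a function of $\eta$ alone. By independence and continuity, $h$ is constant on the segment $y+\alpha\operatorname{supp}I$ for every $y\in\operatorname{supp}\eta$. Since $\operatorname{supp}\eta$ is convex, these segments overlap, and $h$ is constant on every chord of $\Omega$ parallel to $\alpha$. For $k=1$, this shows that $h$ is constant.

For $k\ge2$, it shows that $h=\tilde h\circ\pi$, where
$$\pi(t)=t^{-k}-\alpha^{-k}t^k/\alpha^k .$$
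The function $\tilde h$ is continuous on $\pi(\Omega)$ because $\Omega$ is compact. Put $\mathbf H^+=\mathbf H+N^ke_k$, and define
$$\tilde{\mathbf T}=\pi(\mathbf T)=\pi(\mathbf H^+)+\mathbf N^{-k},\qquad \tilde Z=\eta^k=(\mathbf H^+)^k .$$
The support of $\mathbf H^+$ is compact and convex, and its last coordinate has a unique maximizer or minimizer. So in both models $(\tilde{\mathbf T},\tilde Z)$ satisfies (A1) and (A2), with $k-1$ treatments and $N_Z=0$.

By Lemma 3.4(2), the two models have the same admissible instruments $\Psi$ for this pair. These are functions of $(\mathbf H,\mathbf N)$. Lemma 3.4(1) with $\xi=\mathbb E[U\mid\mathbf H]$ gives $\mathbb E[U\Psi]=0$ in each model. Therefore $\mathbb E[\tilde h(\tilde{\mathbf T})\Psi]=0$, and $\tilde h$ is constant by (4).

In both cases, $\mathbb Eh(\mathbf T)=0$ gives $h=0$. ∎

The first step is the control function argument of Newey et al. (1999). It determines how $g$ varies along $\alpha$. The other $k-1$ directions come from Lemma 3.5.

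## 4. Estimation

We observe $n$ independent copies of $(Z,\mathbf T,Y)$ from model (1). Let $\mathcal F$ be a compact set of continuous functions on a cube containing $\Omega$, such as a Hölder ball. Assume that one of its members equals $g$ on $\Omega$.

**Algorithm 1 (Proxy variable, unknown noise).**

1. For $j\le k$ and integers $0\le m\le n$, $1\le R\le n$, compute
$$\hat\Lambda_{j,m,R}=\Big\{|\zeta|\le R:\ \max_{m'\le m}\|\mathbb P_n\Psi_{j,m',\zeta}\|\le n^{-1/4}\Big\}.$$
2. With the convention $\max\emptyset=0$, return a minimizer $\hat g$ over $f\in\mathcal F$ of
$$\big|\mathbb P_n(Y-f(\mathbf T))\big|+\sum_{j,m,R}2^{-m-R}\min\Big\{1,\max_{\zeta\in\hat\Lambda_{j,m,R}}\big\|\mathbb P_n[(Y-f(\mathbf T))\Psi_{j,m,\zeta}]\big\|\Big\}.$$

**Theorem 4.1.** *Under (A1)–(A3), $\sup_\Omega|\hat g-g|\to0$ in probability.*

*Proof.* Fix $(j,m,R)$, and let $\Lambda$ be the finite set of admissible $\zeta$ with $|\zeta|\le R$. At each point of $\Lambda$, the statistic in step 1 is $O_P(n^{-1/2})$. So $\Lambda\subseteq\hat\Lambda_{j,m,R}$ with probability tending to one. By Lemma 3.4(2) and the uniform law of large numbers, $\hat\Lambda_{j,m,R}$ also lies in any given open set containing $\Lambda$ with probability tending to one.

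The uniform law of large numbers in $(f,\zeta)$ and the summable weights now show that the criterion converges in probability, uniformly on $\mathcal F$, to its population version. That version is continuous. By (3) and (4), it vanishes exactly when $f=g$ on $\Omega$. Compactness of $\mathcal F$ gives the claim. ∎

The proof of Lemma 3.5 starts at an extreme value of $W$, which might suggest that estimation must be slow. The next result shows that the problem can be well posed. Take $k=1$ and $b_1=1$, and write $\Phi=\Phi_1$ and $\varphi(t)=\mathbb E[\Phi\mid T=t]$.

**(C1)** The density $p$ is known. On $(0,1)$ it is Lipschitz and bounded away from zero. The law of $V$ has no atoms, and $\Omega\subseteq[0,d]$ for a known integer $d$.

**(C2)** The function $\varphi$ has a continuous version on $\Omega$. For each $x$, the finitely many vectors $\varphi(t)$ with $t\in\Omega\cap(x+\mathbb Z)$ are linearly independent.

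Condition (C2) involves only observed variables. Lemma B.1 verifies it for independent confounders that each move the proxy and the treatment in the same direction.

**Theorem 4.2.** *Assume (A1)–(A3), (C1) and (C2). Let $\mathbb EU^2<\infty$, and let $g$ be $s$-Hölder, $0<s\le1$, with a known bound $|g|\le\Gamma$. For every compact $\Omega'\subset\operatorname{int}\Omega$ and all large $n$, the estimator of Algorithm 2 in Appendix B satisfies*
$$\mathbb E\min_{a\in\mathbb R}\|\hat g-g-a\|_{L^2(\Omega')}\le C\,n^{-s/(2s+1)} .$$
*The constant $C$ depends on $g$ and $U$ only through $\Gamma$, the Hölder constant, and a bound on $\mathbb EU^2$.*

The constant $a$ does not affect causal contrasts. The exponent is optimal, since it is already optimal when $U$ is independent Gaussian noise (Stone, 1982).

## 5. Related Work

For linear effects, Tramontano et al. (2024) characterize identifiability in lvLiNGAM graphically. Cumulant methods are developed by Kivva et al. (2023), Schkoda et al. (2024), Tramontano et al. (2025), Cai & Hara (2026), and Nath & Yuan (2026). Shuai et al. (2023) combine a non-Gaussian treatment with one covariate under Gaussian confounding. Underspecified linear instrumental variable models are also studied by Pfister & Peters (2022) and Ailer et al. (2023).

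For nonlinear effects, Miao et al. (2018) use two proxies and completeness. With one proxy, Kuroki & Pearl (2014) and Vollmer et al. (2026) assume a known proxy mechanism, and Xu & Gretton (2025) assume a deterministic outcome. These works allow the confounders to modify the treatment effect, which (A3) does not. D'Amour (2019) shows that multiple treatments alone do not give nonparametric identification, and Miao et al. (2023) restore it using auxiliary variables with completeness conditions. Caetano & Escanciano (2021) identify several effects from one instrument by using variation of the first stage across covariates. Model (5) has no such variation.

Several of our tools have precedents. Non-Gaussian treatment noise yields higher-order orthogonal moments when confounders are observed (Mackey et al., 2018; Jin et al., 2025). Eckles et al. (2025) use noise with a known law as a source of randomization. Lemma 3.4(2) is a version of the argument by which Gassiat et al. (2022) separate independent noise from a dependent signal. Step 1 of Appendix A is close to Bondesson's (1975) use of the zeros of characteristic functions in unbiased estimation. Identification from extreme values and from varying supports appears in Chamberlain (1986) and D'Haultfœuille & Février (2015). Identity (7) below has the form of the cross-relation in blind channel identification (Xu et al., 1995). To our knowledge, Lemma 3.5 and its consequences are new.

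## 6. Conclusion

We proved that one scalar proxy, or one scalar instrument, identifies a nonparametric causal function of arbitrarily many treatments. The results require additive confounding, independent bounded treatment noise, and a convex latent support with a unique extreme point in one direction. They require neither completeness nor a bound on the number of confounders. We have not evaluated the estimators numerically. Rates for an unknown noise law, and identification for nonconvex latent supports, remain open.

## Appendix A. Additional Proofs

We use standard facts about faces (Rockafellar, 1970, §18). Each point of a compact convex set lies in the relative interior of exactly one face, its *minimal face*. A face that contains a relative interior point of a convex subset contains that whole subset.

Define
$$\rho(t)=\min\{r\geq0:t\in\Omega_r\},\qquad t\in\Omega.$$
This is the minimum of $w^*-w$ over all $w$ with $(t,w)\in K+(Q\times\{0\})$. Hence $\rho$ is convex, and it is continuous on $\operatorname{int}\Omega$. Its sublevel sets are the $\Omega_r$.

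**Lemma A.1.** *For $r>0$,*
$$\{q_r>0\}=\operatorname{int}\Omega_r=\{t\in\operatorname{int}\Omega:\rho(t)<r\}. \tag{6}$$

*Proof.* By convexity, the points of $K$ with $w>w^*-r$ are dense among those with $w\ge w^*-r$. So the law of $\mathbf V$ on $\{D<r\}$ has support $S_r$. Thus $q_r(t)>0$ exactly when $t\in S_r+\operatorname{int}Q$. This open convex set has closure $\Omega_r$, so it equals $\operatorname{int}\Omega_r$.

The last set in (6) is open and contained in $\Omega_r$. Conversely, each point of $\operatorname{int}\Omega_r$ is a proper convex combination of a point of $\Omega_0$ and a point of $\Omega_r$, so it has $\rho<r$. ∎

*Proof of Lemma 3.5.*

**Step 1: $h$ is constant on the initial box.** As $r\to0$, the function $q_r/\mathbb P(D<r)$ converges in $L^1$ to $p(\cdot-v^*)$. Since $h$ is bounded on $\operatorname{int}\Omega_r$ for small $r$, the convergence persists after multiplication by $h$. Along a subsequence it holds in $L^1$ on almost every $j$-line. The supports are uniformly bounded, so $h\,p(\cdot-v^*)$ is $j$-divisible on almost every $j$-line.

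Take such a line through $\operatorname{int}\Omega_0$. After translation and scaling, the restricted function is $up_j$, where the bounded function $u$ is the restriction of $h$. Thus
$$E=\mathcal L(up_j)/M_j$$
is entire, and $|E(x)|\le\sup|u|$ for real $x$. The numerator and the denominator are bounded in the left half-plane. After multiplication by $e^{-b_jz}$, they are bounded in the right half-plane. By Theorem 3.2, $E$ is zero or has exponential type zero. In either case $E$ is constant, so $u$ is constant on $(0,b_j)$.

By continuity, $h$ is constant along every axis-parallel chord of $\operatorname{int}\Omega_0$, and hence on this open box. On almost every $j$-line, $q_r$ is the convolution of $p_j$ with a finite measure of compact support, so it is $j$-divisible. We may therefore subtract a constant and assume that $h=0$ on $\operatorname{int}\Omega_0$.

**Step 2: a point of first contact.** Suppose that the open set $O=\{t\in\operatorname{int}\Omega:h(t)\ne0\}$ is not empty. Put
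$$r_0=\inf_O\rho,\qquad O_r=O\cap\{\rho<r\},\qquad F=\bigcap_{r>r_0}\overline{O_r}.$$
The set $F$ is a nonempty compact subset of $\Omega_{r_0}$. By (6), the function $hq_r$ is nonzero exactly on the open set $O_r$.

We have $h=0$ on $\operatorname{int}\Omega_{r_0}$, by Step 1 if $r_0=0$ and by (6) otherwise. Since this interior is dense in $\Omega_{r_0}$, the open set $O$ does not meet $\Omega_{r_0}$. Hence $\rho>r_0$ on $O$.

Choose $t_0\in F$ whose minimal face $G$ in $\Omega_{r_0}$ has the largest possible dimension. Let $\mathcal J$ be the set of indices $j$ for which $e_j$ is not parallel to the affine hull of $G$.

For $j\in\mathcal J$, the $j$-line $\ell_0$ through $t_0$ contains at most two points of $F$. Indeed, let $t'$ be a point of the chord $\ell_0\cap\Omega_{r_0}$ other than its endpoints. The minimal face of $t'$ contains the chord. It therefore contains $t_0$ and $G$, and it is parallel to $e_j$. Its dimension exceeds that of $G$, so $t'\notin F$.

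**Step 3: comparing two levels.** Fix $j\in\mathcal J$. Cover $F\cap\ell_0$ by two disjoint open intervals $J_-$ and $J_+$, each of length less than $b_j/2$, with $J_-$ to the left of $J_+$. By compactness, there are $\delta>0$ and a rational $r_1>r_0$ such that
$$\ell\cap O_{r_1}\subseteq J_-\cup J_+$$
for every $j$-line $\ell$ at distance less than $\delta$ from $\ell_0$. We claim that *$\rho$ is constant on $\ell\cap O_{r_1}$ for each such line.*

First let $\ell$ be such that $f_r=(hq_r)|_\ell$ is $j$-divisible for every rational $r>0$. Almost every line has this property. Let $r\le r_1$ be rational with $\ell\cap O_r\neq\emptyset$. Write $f_r=f_r^-+f_r^+$, where $f_r^\pm$ is nonzero exactly on the open set $E_r^\pm=\ell\cap O_r\cap J_\pm$. Decompose $f_{r_1}$ in the same way. By (2), all four pieces are nonzero.

The function
$$f_r^-*f_{r_1}^+-f_r^+*f_{r_1}^-=f_r^-*f_{r_1}-f_r*f_{r_1}^-$$
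is $j$-divisible, as its right side shows. It is supported in $J_-+J_+$, as its left side shows. That interval has length less than $b_j$, so (2) gives
$$f_r^-*f_{r_1}^+=f_r^+*f_{r_1}^- . \tag{7}$$
Theorem 3.1(2) now yields
$$\begin{aligned}\sup E_r^-+\sup E_{r_1}^+&=\sup E_r^++\sup E_{r_1}^-,\\ \inf E_r^-+\inf E_{r_1}^+&=\inf E_r^++\inf E_{r_1}^- .\end{aligned} \tag{8}$$

The open interval $\Lambda=\ell\cap\operatorname{int}\Omega_r$ satisfies $E_r^\pm=E_{r_1}^\pm\cap\Lambda$, and it meets both $E^-_{r_1}$ and $E^+_{r_1}$. So the two inner endpoints are the same at both levels:
$$\sup E_r^-=\sup E_{r_1}^-,\qquad \inf E_r^+=\inf E_{r_1}^+.$$
By (8), the two outer endpoints are also the same. Hence $\Lambda$ contains the interval $(\inf E_{r_1}^-,\sup E_{r_1}^+)$, and with it all of $\ell\cap O_{r_1}$.

We have shown that, for each rational $r\le r_1$, the inequality $\rho<r$ holds either everywhere or nowhere on $\ell\cap O_{r_1}$. Thus $\rho$ is constant on this set. The claim extends to the remaining lines because $O_{r_1}$ is open and $\rho$ is continuous on it.

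**Step 4: contradiction.** The claim remains true when $\delta$ and $r_1$ decrease, so we may use the same values for all $j\in\mathcal J$. Choose $t\in O_{r_1}$ close to $t_0$. On a small cube around $t$, the function $\rho$ does not depend on the coordinates in $\mathcal J$. So $t$ is a local minimizer of $\rho$ on the slice
$$\Omega\cap\big(t+\operatorname{span}\{e_j:j\in\mathcal J\}\big).$$
By convexity, it is a global minimizer on that slice.

Let $t'$ agree with $t_0$ in the coordinates in $\mathcal J$ and with $t$ in the others. Then $t'-t_0$ is small and parallel to $G$. Since $t_0$ lies in the relative interior of $G$, we have $t'\in G$ once $t$ is close enough to $t_0$. As $t'$ also lies in the slice,
$$\rho(t)\le\rho(t')\le r_0 .$$
This contradicts $\rho>r_0$ on $O$. Hence $O$ is empty. ∎

## Appendix B. Estimation

### B.1 The Estimator for Known Noise

Under (C1), let $p(0)$ and $p(1)$ denote the limits of $p$ from inside $(0,1)$. The distributional derivative of $p$ is the measure
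$$\sigma=p(0)\delta_0-p(1)\delta_1+p'(x)\,dx,$$
which has total mass zero. It has a convolution inverse $\kappa$ supported in $[0,\infty)$:
$$\kappa_0=\frac1{p(0)}\sum_{m\ge0}\Big(\frac{p(1)}{p(0)}\Big)^m\delta_m,\qquad \kappa=\kappa_0*\sum_{m\ge0}(-\kappa_0*p')^{*m}=\kappa_0+\kappa_1 .$$
This Volterra series converges locally uniformly, and $\kappa_1$ is a locally bounded function. Note that $\kappa*p=\mathbf 1_{[0,\infty)}$.

Let $X=[d,d+2]$. For a compactly supported $f$, scalar or $\mathcal H$-valued, let $\mathcal Af$ be the restriction of $\kappa*f$ to $X$ minus its average over $X$. For a bounded function $\psi$ supported in $X$ with $\int\psi=0$, put
$$w_\psi(t)=\int\psi(t+y)\,\kappa(dy),\qquad\text{so that}\qquad\int w_\psi f=\int\psi\,\mathcal Af .$$
Then $\mathbb E\,w_\psi(v+N)=\int\psi=0$ for all $v\le d$. Consequently $\mathbb E[Uw_\psi(T)\Phi]=0$. Also $\mathcal A(q\varphi)=0$, where $q$ is the density of $T$. By (C1), $q$ is continuous, and it is positive on $\operatorname{int}\Omega$.

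**Algorithm 2 (Proxy variable, known noise).**

1. Set $J=\lceil n^{1/(2s+1)}\rceil$. Step functions are taken on the cells $[m/J,(m+1)/J)$.
2. Choose an orthonormal basis $(\psi_\nu)$ of the step functions on $X$ with integral zero. Put $\mathbf w=(w_{\psi_\nu})_\nu$.
3. Among step functions $f$ on $[0,d]$ with $|f|\le\Gamma$, return a minimizer $\hat g$ of the norm of
$$\hat\mu(f)=\mathbb P_n\big[(Y-f(T))\,\mathbf w(T)\otimes\Phi\big].$$

### B.2 Proof of Theorem 4.2

Extend $\varphi$ continuously to $\mathbb R$. By (C2) and compactness, there are $c>0$ and a neighborhood $\Omega^+$ of $\Omega$ such that
$$\|\kappa_0*(f\varphi)\|_{L^2(X;\mathcal H)}\ge c\|f\|_2\qquad\text{for all }f\in L^2(\Omega^+). \tag{9}$$
Indeed, for $x\in[d+1,d+2]$, the value of $\kappa_0*(f\varphi)$ at $x$ is a combination of the vectors $f(t)\varphi(t)$, $t\in\Omega^+\cap(x+\mathbb Z)$, with weights bounded away from zero. The Gram matrices of these $\varphi(t)$ are uniformly positive definite. The map $f\mapsto\mathcal A(f\varphi)$ differs from the map in (9) by a Hilbert–Schmidt operator.

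**Step 1: if $f\in L^2(\Omega)$ and $\mathcal A(f\varphi)=0$, then $f$ is a multiple of $q$.**

The function $\kappa_1*(f\varphi)$ is continuous, so $\kappa_0*(f\varphi)$ is continuous on $X$. Solving locally for the values of $f$ by (C2) shows that $f$ has a continuous version. Thus $h=f/q$ is continuous on $\operatorname{int}\Omega$, and $h(T)$ is integrable. We check the remaining hypotheses of Lemma 3.5.

We have $\mathbb E[h(T)w_\psi(T)\Phi]=0$ for all $\psi$. Removing $N_Z$ as in the proof of Theorem 3.3 gives $\mathcal A(hq_r)=0$ for all $r>0$. So $R=\kappa*(hq_r)$ equals a constant $c_r$ on $X$, and it vanishes to the left of $S_r$. Both $y=R$ and $y=R-c_r$ solve
$$p(0)y(t)-p(1)y(t-1)+\int_0^1p'(x)y(t-x)\,dx=h(t)q_r(t). \tag{10}$$
Since $p(0)$ and $p(1)$ are positive, Gronwall's inequality gives uniqueness and local sup-norm bounds for (10), both forward and backward in $t$. Starting from $X$, we find that $R=c_r$ everywhere to the right of $S_r$. Hence $hq_r=p*R'$ with a compactly supported distribution $R'$, and $hq_r$ is divisible.

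It remains to bound $h$ on $\operatorname{int}\Omega_r$ for small $r$. If $v^*$ is interior to the support of $V$, this follows from continuity. Suppose that $v^*$ is the left endpoint. For small $r$, continuity gives $|hq_r|\le C\,\mathbb P(D<r)$ on $[v^*+\frac12,\infty)$, with $C$ independent of $r$. Solving (10) backward gives
$$|R-c_r|\le C'\,\mathbb P(D<r)\quad\text{on }[v^*-\tfrac12,\infty).$$
Since $R$ is constant to the left of $v^*$, this bound holds everywhere. By (10), $|hq_r|\le C''\,\mathbb P(D<r)$ everywhere. Letting $r\to0$ shows that $h\,p(\cdot-v^*)$ is bounded, so $h$ is bounded near $v^*$. If $v^*$ is the right endpoint, the same argument applies to $R$, with (10) solved forward.

Lemma 3.5 now shows that $h$ is constant.

**Step 2: stability.** Let $\Pi$ be the orthogonal projection onto step functions. We claim that there is $c>0$ such that, for all large $J$ and all step functions $h$,
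$$\|\Pi\mathcal A(hq\varphi)\|\ge c\min_a\|(h-a)\Pi q\|_2 . \tag{11}$$
Suppose not. Since $\mathcal A(q\varphi)=0$, there are then step functions $h_J$, with $J\to\infty$, such that $f_J=h_J\Pi q$ satisfies
$$\|f_J\|_2=1,\qquad f_J\perp\Pi q,\qquad \Pi\mathcal A(h_Jq\varphi)\to0.$$
We use four facts.

- Uniform continuity of $\varphi$ gives $\|\Pi(h_Jq\varphi)-f_J\varphi\|_2\to0$.
- The projection $\Pi$ commutes with convolution by $\kappa_0$ and with subtraction of the average over $X$.
- Continuity of translation in $L^2$ gives $\|\kappa_1*(f-\Pi f)\|_{L^2(X)}\le o(1)\|f\|_1$ for $f$ supported in $[0,d]$. Moreover, $\|h_Jq\|_1=\|f_J\|_1$ is bounded.
- The functions $\kappa_1*(f_J\varphi)$ lie in a compact subset of $L^2(X;\mathcal H)$, on which $\Pi$ converges uniformly to the identity.

Together they give $\mathcal A(f_J\varphi)\to0$. By (9) and compactness of the perturbation, a subsequence of $f_J$ converges in $L^2$. Its limit $f$ is supported in $\Omega$, has norm one, is orthogonal to $q$, and satisfies $\mathcal A(f\varphi)=0$. This contradicts Step 1.

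**Step 3: sampling error.** Put $\mu(f)=\mathbb E\hat\mu(f)$. This is the coefficient vector of $\Pi\mathcal A((g-f)q\varphi)$ in the basis $(\psi_\nu)$. Split $\mathbf w=\mathbf w_0+\mathbf w_1$ according to $\kappa=\kappa_0+\kappa_1$. Then $|\mathbf w_0|\le C\sqrt J$, and $|\mathbf w_1|\le C$ by Bessel's inequality. The difference $\hat\mu(f)-\mu(f)$ has three parts.

- The part containing $Y$ has expected norm at most $C\sqrt{J/n}$.
- The part containing $f\mathbf w_1$ has norm at most $\Gamma\sum_\Delta\|(\mathbb P_n-\mathbb E)[\mathbf 1_\Delta(T)\,\mathbf w_1(T)\otimes\Phi]\|$, where $\Delta$ runs over the cells. The expectation of this bound is at most $C\sum_\Delta\sqrt{\mathbb P(T\in\Delta)/n}\le C\sqrt{J/n}$.
- The function $\mathbf w_0$ is constant on cells. So, up to sign, the part containing $f\mathbf w_0$ is the coefficient vector of $\kappa_0*(f\Xi)$, where $\Xi$ equals $J(\mathbb P_n-\mathbb E)[\mathbf 1_\Delta(T)\Phi]$ on $\Delta$. Its norm is at most $C\Gamma\|\Xi\|_2$, and $\mathbb E\|\Xi\|_2^2\le CJ/n$.

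Thus $\varepsilon_n=\sup_f\|\hat\mu(f)-\mu(f)\|$ satisfies $\mathbb E\varepsilon_n\le C\sqrt{J/n}$.

Choose a step function $g_J$ with $|g_J|\le\Gamma$ and $\sup_\Omega|g_J-g|\le CJ^{-s}$. Then $\|\mu(g_J)\|\le CJ^{-s}$. The definition of $\hat g$ gives $\|\mu(\hat g)\|\le\|\mu(g_J)\|+2\varepsilon_n$. Applying (11) to $h=\hat g-g_J$, we obtain
$$\mathbb E\min_a\|(\hat g-g_J-a)\Pi q\|_2\le C\big(J^{-s}+\sqrt{J/n}\big).$$
For large $J$, the function $\Pi q$ is bounded away from zero on $\Omega'$. The choice of $J$ completes the proof. ∎

### B.3 The Rank Condition

**Lemma B.1.** *Assume (A1) and (C1). Let $V=c^\top\mathbf L$ and $W=\lambda^\top\mathbf L$, where the $L_m$ are independent with positive densities on bounded intervals, and $c_m\lambda_m>0$ for all $m$. Then (C2) holds.*

*Proof.* After changing signs, assume that all $c_m$ and $\lambda_m$ are positive. Let $[v_-,v_+]$ be the support of $V$, and let $P_t$ be the law of $W$ given $T=t$. On $\operatorname{int}\Omega$, the law $P_t$ is weakly continuous in $t$ and has no atoms. At the endpoints $v_-$ and $v_++1$, it extends continuously to point masses at the minimum and the maximum of $W$.

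The function $\theta(v)=\max\{w:(v,w)\in K\}$ is strictly increasing. The largest point of the support of $P_t$ is $\theta(\min\{t,v_+\})$. These points are distinct for distinct $t\in[v_-,v_++1)\cap(x+\mathbb Z)$, and only $P_{v_++1}$ has an atom at the maximum of $W$. Hence the laws $P_t$ with $t\in\Omega\cap(x+\mathbb Z)$ are linearly independent.

Finally, $\varphi(t)$ is the characteristic function of $P_t$ times that of $N_Z$. The first factor is entire, and the second is nonzero near the origin. So the vectors $\varphi(t)$ are linearly independent as well, and they depend continuously on $t$. ∎
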